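# Line-Up Elections: A Short Proof of the Axiomatic Classification, with Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boehmer, Bredereck, Faliszewski, Kaczmarczyk, and Niedermeier classified seven voting rules for line-up elections with respect to seven axioms. We give a short, self-contained proof of a corrected version of their classification. Of its 49 entries, 46 hold as stated. One more, weak position consistency of the min-first rule, holds if ties between positions are broken by a fixed order and fails if they may be broken freely. The last two are false: the fixed-order rule and the max-first rule are weakly, but not strongly, monotone.

**Keywords:** Line-up elections, Assignment problem, Greedy matching, Axiomatic analysis.

## 1 Introduction

A chess club elects first a chair and then a treasurer. Nobody may hold both offices, and the three candidates receive the following numbers of approvals.

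| | Chair | Treasurer |
|---|---|---|
| Ada | 4 | 2 |
| Ben | 4 | 0 |
| Cem | 0 | 1 |

Depending on how the tie for the chair is resolved, the board is (Ada, Cem) or (Ben, Ada). Suppose that two more members approve of Cem as treasurer. The board (Ada, Cem) remains possible, as it should. But now (Ben, Cem) is possible too, so strengthening a winning board has created a new one.

Boehmer et al. [3] call such problems *line-up elections*. Their main theoretical result is a table recording which of seven rules satisfy which of seven axioms. It is Table 1 of their paper, and its proof is spread over their Theorems 1–13.

**Our Contributions.** We settle every entry of that table with a shorter proof. The savings are in four places.

- For position consistency of the utilitarian rule, we split the positions into two sets and add two inequalities. This replaces an analysis of gains and losses on three blocks of positions.
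- A single exchange gives both halves of enlargement monotonicity for the utilitarian rule and the weak half for the egalitarian rule. In [3], these are three separate arguments.
- We treat the fixed-order and max-first rules as one greedy algorithm. In particular, one invariant replaces their four proofs for enlargement monotonicity.
- Seven examples, some with parameters, give all negative results. There are about twenty in [3].

The table cannot be proved exactly as printed. The chess club refutes its claims that the fixed-order and max-first rules are strongly monotone. We prove weak monotonicity for both, and the strong conclusion whenever the initial winner is unique. Position consistency of the min-first rule depends on how ties between positions are broken, and we decide it under both fixed and free tie-breaking.

We also recover the statements of [3] on general OWA-rules. Of the four improvements announced there for a variant of the egalitarian rule, we prove two and refute two.

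The only other work on line-up elections that we know studies metric distortion [7]. We know of no proof of the classification besides [3]. All counterexamples are collected in the appendix.

## 2 The Model

An election consists of finite sets $C$ of candidates and $P$ of positions, with $|C|\ge|P|$, and a matrix $\mathbf S$ of rational scores $s_p(c)$. The positions are ordered as $p_1,\dots,p_q$. The sub-election on $Q\subseteq P$ keeps all candidates and inherits the scores and the order.

A *line-up on $Q$* is an injective map $p\mapsto\pi_p$ from $Q$ to $C$. We identify it with its set of pairs $(\pi_p,p)$. For $A\subseteq Q$, we write $\pi|_A$ for its restriction and $\pi_A$ for the set of candidates it uses on $A$. The sum and the minimum of its scores are $s(\pi)$ and $\min\pi$. A voting rule $f$ selects a nonempty set of line-ups, the *winners*. When $C$ and $P$ are fixed, we denote this set by $f(\mathbf S)$.

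## 3 Line-Up Elections as Matching Problems

Our tools are standard in matching theory. Alternating paths are classical for the Assignment Problem [9], and they also underlie the replacement procedures in [3]. Shapley [11] studied the effect of adding participants to an optimal assignment.

The link between greedy and stable outcomes appears in [1, 5, 6]. Caskurlu and Kizilkaya [4] used a lexicographic potential to find outcomes that are both stable and Pareto optimal, and our weights in Proposition 1 adapt that idea. Comparing greedy runs with and without one vertex is familiar from online matching [2, 8]; see [10] for arbitrary edge orders. We prove everything that we use.

**Splicing.** Let $\sigma$ and $\pi$ be line-ups, possibly on different sets of positions. Draw an *arrow* $p\to r$ whenever $\sigma_p=\pi_r$. Since both maps are injective, we have the following.

**Observation 1.** *Every position has at most one incoming arrow. Let $A$ and $B$ be disjoint subsets of the domains of $\sigma$ and $\pi$, respectively. If no arrow leads from $A$ to $B$, then $\sigma|_A\cup\pi|_B$ is a line-up.*

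**Greedy line-ups.** Two pairs *meet* if they share a candidate or a position. In particular, every pair meets itself. Suppose that each pair has a *key* from a linearly ordered set.

- A *greedy run* repeatedly chooses a pair of largest key among those that meet no chosen pair.
- A *scan* reads some list of all pairs, sorted by non-increasing key, and accepts each pair that meets no previously accepted pair.
- A line-up is *stable* if every pair meets a pair of the line-up whose key is at least as large.

Greedy runs and scans fill all positions because $|C|\ge|P|$.

**Lemma 1.** *The outputs of greedy runs, the stable line-ups, and the outputs of scans coincide.*

*Proof.* Consider a greedy run and a pair $e$. The first chosen pair that meets $e$ was chosen while $e$ was available, so its key is at least that of $e$. Thus the output is stable.

If $\pi$ is stable, list the pairs of $\pi$ first within each class of equal keys. Every pair outside $\pi$ then meets an earlier pair of $\pi$. By induction along the list, the scan accepts exactly $\pi$.

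Finally, every scan is a greedy run. ∎

## 4 Voting Rules

**OWA-rules.** Given non-negative weights $\Lambda=(\lambda_1,\dots,\lambda_q)$, the *value* of a line-up is $\sum_i\lambda_ix_i$, where $x_1\ge\dots\ge x_q$ are its scores. The rule $f^\Lambda$ selects the line-ups of largest value. The four named rules are:

- the *utilitarian rule* $f^{\rm ut}$, with weights $(1,\dots,1)$;
- the *egalitarian rule* $f^{\rm eg}$, with weights $(0,\dots,0,1)$;
- the *harmonic rule* $f^{\rm har}$, with weights $(1,\frac12,\dots,\frac1q)$;
- the *inverse harmonic rule* $f^{\rm ihar}$, with weights $(\frac1q,\dots,\frac12,1)$.

The variant $f^{\rm eg+}$ selects the egalitarian winners of largest summed score.

**Sequential rules.** These rules repeatedly choose an unfilled position and give it a best remaining candidate. The *fixed-order rule* $f^{\rm fix}$ chooses the earliest position. The *max-first rule* $f^{\max}$ chooses a position whose best remaining score is largest, and the *min-first rule* $f^{\min}$ one whose best remaining score is smallest.

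As in [3], every way of resolving ties between candidates yields a winner. The definitions in [3] do not specify how to resolve ties between positions, so we treat two conventions. Under *ordered ties*, the earliest tied position is chosen. Under *free ties*, any tied position may be chosen, as happens in the proof of Theorem 13 in [3].

The winners of $f^{\rm fix}$ and $f^{\max}$ are the outputs of greedy runs for the following keys of $(c,p_j)$, compared lexicographically:

| $f^{\rm fix}$ | $f^{\max}$, ordered ties | $f^{\max}$, free ties |
|---|---|---|
| $(-j,\ s_{p_j}(c))$ | $(s_{p_j}(c),\ -j)$ | $s_{p_j}(c)$ |

We call these two rules the *greedy rules*. The same keys serve for all sub-elections.

## 5 Axiomatic Analysis of Voting Rules

We use the seven axioms of [3]. A rule satisfies one of Axioms 1–3 *strongly* if all winners of every election do, and *weakly* if some winner of every election does. It satisfies one of Axioms 4–7 *weakly* if part (a) always holds, and *strongly* if both parts always hold.

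**Theorem 1.** *Under ordered ties, the seven rules have the properties in Table 1. Under free ties the same is true, except that $f^{\min}$ violates weak position consistency.*

| | non-wasteful | Pareto optimal | reasonable satisfaction | score consistent | position consistent | monotone | line-up enlargement |
|---|---|---|---|---|---|---|---|
| $f^{\rm ut}$ | S | S | − (1) | S | W (3) | S | S |
| $f^{\rm har}$ | S | S | − (1) | − (2) | − (3) | − (3) | − (3) |
| $f^{\rm ihar}$ | S | S | − (1) | − (2) | − (3) | − (3) | − (3) |
| $f^{\rm eg}$ | W (3) | W (3) | − (1) | − (2) | W (3) | − (3) | W (3) |
| $f^{\rm fix}$ | S | W (4) | − (1) | W (4) | W (4) | **W** (4) | S |
| $f^{\max}$ | S | W (4) | S | − (2) | W (4) | **W** (4) | S |
| $f^{\min}$ | S | − (5) | − (1) | − (2) | W (4) | − (1) | − (6) |

*Table 1. S means strongly, W weakly but not strongly, and − not even weakly. Numbers refer to the counterexamples in the appendix, and Example 7 gives the exception for free ties. The two bold entries are S in [3]. All others agree with [3].*

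The six propositions in this section prove the positive assertions.

### Efficiency axioms

**Axiom 1 (Non-wastefulness).** No candidate $c$ unused by $\pi$ has $s_p(c)>s_p(\pi_p)$ for any position $p$.

**Axiom 2 (Score Pareto optimality).** No line-up *dominates* $\pi$, that is, scores at least as much on every position and more on some position.

A Pareto optimal line-up is clearly non-wasteful.

**Proposition 1.** *Every OWA-rule satisfies both axioms weakly. OWA-rules with positive weights, and $f^{\rm eg+}$, satisfy both strongly. All sequential rules are strongly non-wasteful, and the greedy rules are weakly Pareto optimal.*

*Proof.* Passing to a dominating line-up increases the summed score and decreases no entry of the sorted score vector. Hence every OWA-winner whose summed score is largest among the winners is Pareto optimal. With positive weights, the value itself increases, so every winner is Pareto optimal.

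Under a sequential rule, an unused candidate was available at every step. This gives non-wastefulness.

For a greedy rule, give weight $3^k$ to each pair whose key is the $k$-th smallest of the distinct keys. Let $\pi$ be a line-up of largest total weight. On each position, weight is a strictly increasing function of score, so $\pi$ is Pareto optimal.

Suppose that a pair $(c,p)$ of weight $w$ violates the stability of $\pi$. Insert it, delete the at most two pairs that it meets, and give the vacated position, if any, to $\pi_p$. We gain at least $w$ and lose at most $2w/3$, a contradiction. So $\pi$ wins by Lemma 1. ∎

### Fairness axiom

**Axiom 3 (Reasonable satisfaction).** There is no pair $(c,p)$ with $s_p(c)>s_p(\pi_p)$ such that $c$ is unused or scores less than $s_p(c)$ on its own position.

**Proposition 2.** *The rule $f^{\max}$ satisfies reasonable satisfaction strongly.*

*Proof.* The axiom is stability with the scores as keys. This follows from stability for either key of $f^{\max}$, so Lemma 1 applies. ∎

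### Voting axioms

**Axiom 4 (Score consistency).** If $I=f(\mathbf S)\cap f(\mathbf S')$ is nonempty, then (a) $I\subseteq f(\mathbf S+\mathbf S')$ and (b) $I\supseteq f(\mathbf S+\mathbf S')$.

**Proposition 3.** *The rule $f^{\rm ut}$ is strongly score consistent, and $f^{\rm fix}$ is weakly score consistent.*

*Proof.* As in [3], this follows from linearity. If two functions have a common maximizer, then their sum is maximized exactly at their common maximizers. This settles $f^{\rm ut}$.

A line-up $\pi$ wins under $f^{\rm fix}$ exactly when $s_p(\pi_p)\ge s_p(c)$ for all $p$ and all $c$ not used by $\pi$ before $p$. These inequalities are preserved under addition. ∎

Two line-ups are overlapping-disjoint in the sense of [3] exactly when they are restrictions of one line-up. The next axiom can therefore be stated as follows.

**Axiom 5 (Position consistency).** Let $P=P'\cup P''$, and let $\pi$ be a line-up on $P$ whose restrictions win on $P'$ and on $P''$. Then (a) $\pi$ wins on $P$, and (b) the restrictions of every winner on $P$ win on $P'$ and on $P''$.

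**Proposition 4.** *The rules $f^{\rm ut}$ and $f^{\rm eg}$ and the greedy rules are weakly position consistent. Under ordered ties, so is $f^{\min}$.*

*Proof.* Let $\pi$ be as in the axiom, and let $\sigma$ be any line-up on $P$.

*Utilitarian rule.* Let $A$ consist of $P'\setminus P''$ and all positions reachable from it along arrows within $P'$. Put $B=P\setminus A$, so that $A\subseteq P'$ and $B\subseteq P''$.

By construction, no arrow leads from $A$ to $P'\setminus A$. No arrow leads from $B$ to $P''\setminus B=A\cap P''$ either, because every position of this set receives its only incoming arrow from $A$. By Observation 1,
$$\sigma|_A\cup\pi|_{P'\setminus A}\qquad\text{and}\qquad\sigma|_B\cup\pi|_{P''\setminus B}$$
are line-ups on $P'$ and $P''$. Since both restrictions of $\pi$ win, we get $s(\sigma|_A)\le s(\pi|_A)$ and $s(\sigma|_B)\le s(\pi|_B)$. Adding gives $s(\sigma)\le s(\pi)$.

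*Egalitarian rule.* Choose $Q\in\{P',P''\}$ containing a position where $\pi$ attains its minimum. Then $\min\sigma\le\min\sigma|_Q\le\min\pi|_Q=\min\pi$.

*Greedy rules.* Every pair belongs to one of the two sub-elections. There it meets a pair of $\pi$ whose key is at least as large. Hence $\pi$ is stable.

*Min-first rule.* For each $Q\in\{P',P''\}$, fix a run producing $\pi|_Q$. For $F\subseteq P$ and $p\notin F$, let $v_p(F)=\max\{s_p(c):c\notin\pi_F\}$. Then
$$v_p(F)=v_p(F\cap Q)\qquad\text{for all }p\in Q\setminus F.\tag{$*$}$$
Indeed, $\pi|_Q$ is non-wasteful, so no candidate in $\pi_{F\setminus Q}$ is better for $p$ than $\pi_p$, who is still available.

We build a run on $P$ with the following invariant: the set $F$ of filled positions is filled as in $\pi$, and each $F\cap Q$ is an initial segment of the fixed run on $Q$.

The next position $p$ is the earliest minimizer of $v_r(F)$ over $r\notin F$. Let $Q$ be either of the two sets, provided that it contains $p$. By $(*)$, $p$ is also the earliest minimizer of $v_r(F\cap Q)$ over $r\in Q\setminus F$. So $p$ is next in the run on $Q$, and $s_p(\pi_p)=v_p(F\cap Q)=v_p(F)$. We may therefore assign $\pi_p$ to $p$, which preserves the invariant. ∎

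**Axiom 6 (Monotonicity).** If the score of one pair of a winner $\pi$ is increased, then (a) $\pi$ still wins, and (b) every winner after the increase was a winner before it.

**Proposition 5.** *The rule $f^{\rm ut}$ is strongly monotone. The greedy rules are weakly monotone, and they satisfy (b) whenever $\pi$ is the only initial winner.*

*Proof.* The increase adds a matrix whose only nonzero entry is positive and belongs to a pair of $\pi$. Since $\pi$ is a utilitarian winner for that matrix, Proposition 3 settles $f^{\rm ut}$.

For a greedy rule, increasing the key of a pair of $\pi$ keeps $\pi$ stable, which gives (a).

If $\pi$ is the only winner, then every pair $e\notin\pi$ meets a pair of $\pi$ with strictly larger key. Otherwise, take the list from the proof of Lemma 1 and move $e$ to the front of its class; the scan accepts $e$ and produces a second winner. This strict form of stability survives the increase, and it forces every scan to return $\pi$. ∎

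**Axiom 7 (Line-up enlargement monotonicity).** Let $P^+=P\cup\{p^*\}$, where the new position $p^*$ is inserted anywhere in the order and $|C|\ge|P^+|$. Then (a) for every winner $\pi$ on $P$, some winner $\sigma$ on $P^+$ has $\pi_P\subset\sigma_{P^+}$, and (b) for every winner $\sigma$ on $P^+$, some winner $\pi$ on $P$ has $\pi_P\subset\sigma_{P^+}$.

**Proposition 6.** *The rule $f^{\rm ut}$ and the greedy rules satisfy this axiom strongly, and $f^{\rm eg}$ satisfies it weakly.*

*Proof. Utilitarian and egalitarian rules.* Let $\pi$ and $\sigma$ be any winners on $P$ and $P^+$. Let $A$ consist of $p^*$ and all positions reachable from it along arrows, and put $B=P^+\setminus A$.

No arrow leaves $A$. None enters it, since $p^*$ has no incoming arrow and every other position of $A$ receives its only one from $A$. Hence
$$\sigma'=\sigma|_A\cup\pi|_B\qquad\text{and}\qquad\pi'=\sigma|_B\cup\pi|_{A\setminus\{p^*\}}$$
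are line-ups on $P^+$ and $P$. The arrows within $A$ show that $\pi_{A\setminus\{p^*\}}\subset\sigma_A$. Therefore $\pi_P\subset\sigma'_{P^+}$ and $\pi'_P\subset\sigma_{P^+}$.

For $f^{\rm ut}$, the identity $s(\sigma')+s(\pi')=s(\sigma)+s(\pi)$ forces both $\sigma'$ and $\pi'$ to win. This gives (a) and (b). For $f^{\rm eg}$, we have $\min\pi\ge\min\sigma|_P\ge\min\sigma$. Thus $\min\sigma'\ge\min\sigma$, which gives (a).

*Greedy rules.* Every sorted list of $C\times P^+$ restricts to a sorted list of $C\times P$, and every sorted list of $C\times P$ arises in this way. By Lemma 1, both (a) and (b) follow if the large scan always uses all candidates of the corresponding small scan.

Run the two scans side by side. We claim that after each pair:

1. every candidate used in the small scan is used in the large scan;
2. every position of $P$ filled in the large scan is filled in the small scan.

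If the small scan accepts $(c,p)$, then $p$ was free in both scans by statement 2. So the large scan has already used $c$ or does so now. If the large scan accepts $(c,p)$ with $p\in P$, then $c$ was free in both scans by statement 1. So the small scan has already filled $p$ or does so now. The claim follows by induction. ∎

**Summary.** Propositions 1–6 establish every S in Table 1 and the weak part of every W. Examples 1–7 supply all the violations and complete the proof of Theorem 1.

The variant $f^{\rm eg+}$ is stated in [3] to satisfy Axioms 1, 2, 6, and 7 strongly. Proposition 1 confirms this for Axioms 1 and 2. Example 3 shows that Axioms 6 and 7 fail even weakly.

## 6 Discussion

The corrections strengthen the axiomatic case made in [3] for the utilitarian rule: it is the only strongly monotone rule among the seven. They also show that tie-breaking should be part of the definition of a sequential rule. For the min-first rule, it decides whether an axiom holds at all.

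## A Counterexamples

Rows are candidates $a,b,c,\dots$ and columns are positions $p_1,p_2,\dots$. In Examples 1–6, no sequential rule faces a tie between positions, so these examples apply under both conventions.

### A.1 Both classes of rules

**Example 1** (adapted from [3]). For $x>0$, take
$$\begin{pmatrix}x&x+1\\0&x\end{pmatrix}.$$
The line-up $(a,b)$ violates reasonable satisfaction because of the pair $(a,p_2)$. It is the only winner of $f^{\rm fix}$, of $f^{\min}$, and of every OWA-rule with $\lambda_2x>\lambda_1$. The choice $x=3$ covers the four named OWA-rules.

For $x=3$, increasing $s_{p_1}(a)$ to $5$ makes $(b,a)$ the only min-first winner. So $f^{\min}$ violates weak monotonicity.

**Example 2** (from [3], where it is used for OWA-rules and $f^{\max}$). Take
$$\begin{pmatrix}4&3\\2&1\end{pmatrix}+\begin{pmatrix}1&3\\2&4\end{pmatrix}=\begin{pmatrix}5&6\\4&5\end{pmatrix}.$$
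The value of $(a,b)$ minus that of $(b,a)$ is $\lambda_1-\lambda_2$ in both summands and $\lambda_2-\lambda_1$ in the sum. The max-first rule selects $(a,b)$ in both summands and $(b,a)$ in the sum. The min-first rule does the opposite. Hence these two rules, and all OWA-rules with $\lambda_1\ne\lambda_2$, violate weak score consistency.

### A.2 OWA-rules

**Example 3** (a parametrized form of the enlargement examples in [3]). For $y>6$ and $t\in\{1,6\}$, take
$$\begin{pmatrix}6&0&0\\y&6&0\\0&1&0\\0&0&t\end{pmatrix},\qquad P'=\{p_1,p_2\},\qquad P''=\{p_2,p_3\}.$$
Let $\alpha=(a,b,d)$ and $\beta=(b,c,d)$, with score vectors $(6,6,t)$ and $(y,1,t)$. Every other line-up is dominated by $\beta$ if it puts $b$ on $p_1$, and by $\alpha$ otherwise. The same holds for the restrictions to $P'$. On $P''$, the restriction of $\alpha$ gives both positions their best candidates and so wins.

The value of $\beta$ minus that of $\alpha$ is
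$$\lambda_1(y-6)-5\lambda_2\quad\text{on $P'$, and on $P$ for $t=1$};$$
$$\lambda_1(y-6)-5\lambda_3\quad\text{on $P$ for $t=6$}.$$
Here the weights are those for two or three positions, as appropriate. This gives the following winners, with the differences in brackets for the harmonic rules.

| Rule | $y$ | on $P'$ | on $P$, $t=1$ | on $P$, $t=6$ |
|---|---|---|---|---|
| $f^{\rm har}$ | 8 | $(a,b)$ $[-\frac12]$ | $\alpha$ $[-\frac12]$ | $\beta$ $[\frac13]$ |
| $f^{\rm ihar}$ | 15 | $(a,b)$ $[-\frac12]$ | $\beta$ $[\frac12]$ | $\alpha$ $[-2]$ |
| $f^{\rm eg}$ | 15 | $(a,b)$ | $\alpha,\ \beta,\ (a,c,d)$ | $\alpha$ |
| $f^{\rm eg+}$ | 15 | $(a,b)$ | $\beta$ | $\alpha$ |

In every row, increasing $t$ from $1$ to $6$ removes a winner that contains $(d,p_3)$. So all four rules violate weak monotonicity.

The line-up $\beta$ omits $a$, and its restriction to $P'$ loses. Wherever $\beta$ wins in the table, part (b) of Axioms 5 and 7 therefore fails. Wherever it wins alone, part (a) of both fails too.

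The egalitarian winner $(a,c,d)$ wastes $b$, so $f^{\rm eg}$ satisfies neither efficiency axiom strongly.

Finally, let $y=11$. Under $f^{\rm ut}$, both restrictions of $\alpha$ win, and $\beta$ wins on $P$. But $\beta|_{P''}=(c,d)$ loses, so strong position consistency fails.

The next proposition is not needed for Theorem 1. It recovers the statements on general weights in Theorems 2, 3, and 5 of [3], using padding as is done there.

**Proposition 7.** *Let $\Lambda$ consist of $q\ge2$ non-negative weights.*

1. *The rule $f^\Lambda$ satisfies reasonable satisfaction weakly if and only if $\lambda_2=\dots=\lambda_q=0$. It never satisfies it strongly.*
2. *If the weights are not all equal, then $f^\Lambda$ violates weak score consistency.*
3. *If $\lambda_i>0$ and $\lambda_{i+1}\ne\lambda_{i+2}$ for some $i$, then $f^\Lambda$ violates weak monotonicity.*

*Proof.* Take an example with $k$ positions and a window $(\lambda_i,\dots,\lambda_{i+k-1})$. Add $q-k$ candidates who score $0$ on the old positions. Add also $q-k$ positions. On $i-1$ of them, everybody has the same score, larger than all scores in the example. On the others, everybody scores $0$.

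The value of a line-up is now a constant plus its value on the old positions under the window. A new candidate on an old position can be exchanged for an old candidate without loss. So an old line-up, extended by the new candidates, wins exactly when it wins under the window.

For statement 1, suppose that $\lambda_{i+1}>0$ for some $i\ge1$, and pad Example 1 with $\lambda_{i+1}x>\lambda_i$. Every assignment to the old positions other than $(a,b)$ has one score $0$ and the other at most $x+1$. Thus all winners extend $(a,b)$ and violate the axiom.

If instead $\lambda_2=\dots=\lambda_q=0$, then every max-first winner wins under $f^\Lambda$, and Proposition 2 gives the weak property. The strong property fails on Example 3, restricted to $P'$ and padded with $i=1$: the extension of $(b,a)$ wins and wastes $c$.

For statement 2, pad both summands of Example 2 at a window with $\lambda_i\ne\lambda_{i+1}$. Their sum is a padding of the original sum.

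For statement 3, pad Example 3, choosing $y$ so that $\lambda_i(y-6)$ lies strictly between $5\lambda_{i+1}$ and $5\lambda_{i+2}$. Then one of $\alpha$ and $\beta$ wins for $t=1$ and loses for $t=6$. ∎

### A.3 Sequential rules

**Example 4.** Take
$$\begin{pmatrix}h&2\\h&0\\0&1\end{pmatrix},$$
with $h=4$ for the greedy rules (the chess club) and $h=1$ for $f^{\min}$. Position $p_1$ is filled first, and the winners are $(a,c)$ and $(b,a)$.

For $P'=\{p_1\}$ and $P''=\{p_2\}$, both restrictions of $(b,a)$ win, but the restriction of $(a,c)$ to $P''$ loses. So none of the three rules is strongly position consistent.

Now consider the greedy rules. Since $(b,a)$ dominates $(a,c)$, they are not strongly Pareto optimal. Increasing $s_{p_2}(c)$ to $3$ changes the winners to $(a,c)$ and $(b,c)$, so they are not strongly monotone. The matrices before and after this increase have only the winner $(a,c)$ in common, whereas their sum also has a winner starting with $b$. So strong score consistency fails.

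The last three examples concern $f^{\min}$ and use the matrices
$$\mathbf S_5=\begin{pmatrix}1&2&3\\1&3&2\\0&0&0\end{pmatrix},\qquad
\mathbf S_6=\begin{pmatrix}3&0&2&0\\0&4&5&1\\0&0&1&0\\1&0&0&0\\0&1&0&0\end{pmatrix},\qquad
\mathbf S_7=\begin{pmatrix}0&0&0&0\\1&2&0&3\\3&0&2&1\\0&0&0&0\end{pmatrix}.$$
We describe a run by listing its pairs in the order in which they are chosen.

**Example 5** (adapted from [3]). The only runs on $\mathbf S_5$ are $(a,p_1),(b,p_3),(c,p_2)$ and $(b,p_1),(a,p_2),(c,p_3)$. In either outcome, swapping $a$ and $b$ gives a dominating line-up. So weak Pareto optimality fails.

**Example 6.** On the first three positions of $\mathbf S_6$, the only run is $(a,p_1),(b,p_2),(c,p_3)$. On all four, the only run is $(b,p_4),(e,p_2),(a,p_3),(d,p_1)$, which omits $c$. So weak line-up enlargement monotonicity fails.

**Example 7.** Consider $\mathbf S_7$ under free ties. On $\{p_1,p_2,p_3\}$ there is the run $(b,p_2),(c,p_3),(a,p_1)$. On $\{p_2,p_3,p_4\}$ there is the run $(c,p_3),(b,p_2),(d,p_4)$. Thus both restrictions of $(a,b,c,d)$ win.

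On all four positions, however, every run begins with $(b,p_2),(c,p_4)$ or with $(c,p_3),(b,p_1)$. Hence $(a,b,c,d)$ loses, and weak position consistency fails.
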